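\documentclass[amsmath,amssymb,pra,notitlepage]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\lb}{\lambda_{\mathrm{b}}}
\newcommand{\li}{\lambda_{\mathrm{iso}}}
\newcommand{\runin}[1]{\medskip\textit{#1}---}

\begin{document}

\title{\textbf{Algorithmic infeasibility of community detection from a self-avoiding path expansion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adding a type of edge to a network can make its communities harder to find.
Kawamoto predicted this effect from the detectability threshold of the expectation--maximization (EM) algorithm, which is governed by the spectrum of a weighted non-backtracking matrix.
The existing rigorous analysis of this spectrum requires the high-trace method and a study of branching processes.
We confine the spectral band and locate the isolated eigenvalues using one telescoping identity over self-avoiding paths and second moments of orthogonal sums.
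A separate short argument shows that the bound on the band is attained.
The threshold and the infeasible phase follow, under the same assumption on the transient dynamics as in the original work.
\end{abstract}

\maketitle

Imagine a survey that records several kinds of ties among the same people, such as friendship, rivalry, and collaboration.
Each kind says something about the hidden social groups, so an observer who knows how to weigh the ties loses nothing by keeping all of them.
An algorithm, however, has to learn the weights from the data.
If it gives a nearly useless kind of tie the same weight as a useful one, the added noise may hide a structure that was visible before.

Kawamoto \cite{Kawamoto,KawamotoFull} quantified this effect for the EM algorithm with belief propagation (BP) \cite{Decelle}.
His threshold rests on two formulas, one for the radius of the spectral band of a weighted non-backtracking matrix \cite{Krzakala} and one for its isolated eigenvalue.
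He obtained both from the nonrigorous cavity method \cite{NeriMetz}.
Stephan and Massouli\'e \cite{SM}, extending Ref.~\cite{BLM}, later proved the formula for the isolated eigenvalue and the upper bound on the band.
They couple neighborhoods to random trees, construct approximate eigenvectors from tree functionals, prove concentration for these vectors, bound the rest of the spectrum by the high-trace method, and apply a non-normal perturbation theorem.
Their theorem also covers more general models and gives convergence rates, which the threshold does not require.
A matching lower bound on the band was recently proved for unweighted graphs by McKenzie \cite{McKenzie}.

Here we obtain the isolated eigenvalue and the upper bound without any of those five steps.
We unroll the linearized BP equation along a path and stop as soon as the path meets itself.
No edge is then used twice, and a second moment replaces the high traces.
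Several ingredients are borrowed.
Self-avoiding paths, the centering of edge weights along them, and the absence of nearby pairs of cycles were used for block models in Refs.~\cite{Massoulie,MNS,BLM,HS}, and stopping a recursion when it closes a cycle recalls Ref.~\cite{Weitz}.
Second moments of analytic functions control spectral radii in Refs.~\cite{BCG,Coste,MR}, and the reduction of outliers to a small determinant is standard \cite{Tao}.
To our knowledge, the identity in Eq.~(\ref{expansion}) and its use as an approximate inverse are new.
For the lower bound on the band, we adapt McKenzie's log-determinant argument to weighted edges.

We work with the labeled stochastic blockmodel on $N$ vertices with $p$ edge types.
The module assignments $\sigma_i\in\{\pm1\}$ are independent and uniform.
Given these, each pair $\{i,j\}$ independently carries an edge of type $\alpha\in\{1,\dots,p\}$ with probability $c_\alpha(1+\theta_\alpha\sigma_i\sigma_j)/N$, and no edge otherwise.
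The parameters $c_\alpha>0$ and $\theta_\alpha\in[-1,1]$ are fixed as $N\to\infty$, and we put $c=\sum_\alpha c_\alpha$ and $P_\alpha=c_\alpha/c$.
The algorithm holds an estimate $w_\alpha\in[-1,1]$ of $\theta_\alpha$.
In the notation of Ref.~\cite{Kawamoto},
\begin{equation}
\theta_\alpha=\frac{\Delta c_\alpha}{2c_\alpha}=2x_\alpha-1,\qquad
w_\alpha=\frac{\Delta\hat c_\alpha}{2c_\alpha}=2\hat x_\alpha-1 .
\end{equation}
With known parameters, the detectability threshold is the ellipsoid $\sum_\alpha c_\alpha\theta_\alpha^2=1$ \cite{Heimlicher}.
The main result of Ref.~\cite{Kawamoto} is that the EM algorithm, started near a corner of the parameter space, has instead the threshold
\begin{equation}
\sum_\alpha P_\alpha\left|x_\alpha-\frac12\right|=\frac1{2\sqrt c},
\qquad\text{i.e.,}\qquad
\sum_\alpha|\Delta c_\alpha|=2\sqrt c ,
\label{threshold}
\end{equation}
and that discarding a type of edge can therefore restore detectability.

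This threshold is defined through the stability of the factorized (uninformative) state of BP.
Let $W_{ij}=w_\alpha$ if $\{i,j\}$ is an edge of type $\alpha$, and $W_{ij}=0$ otherwise.
Let $u_{ij}$ be a small perturbation of the message that $i$ receives from its neighbor $j$.
It is propagated by the weighted non-backtracking matrix $B$ (called $B'$ in Ref.~\cite{Kawamoto}), and it produces the vertex magnetizations $Su$, where
\begin{equation}
(Bu)_{ij}=\sum_{l\ne i}W_{jl}u_{jl},\qquad (Su)_j=\sum_lW_{jl}u_{jl}.
\end{equation}
The \emph{overlap} of $u$ is $|\sigma^\top Su|/(\sqrt N\|Su\|)$.
The structure is \emph{detectable} at the estimate $w$ if, for some $r>1$, the invariant subspace of $B$ for the eigenvalues of modulus above $r$ contains a vector whose overlap is bounded away from zero in probability.

The analysis of Ref.~\cite{Kawamoto} is conditional on a transient regime.
During this regime the messages remain random, and the parameter update (M-step) shrinks $w$ until the spectral band of $B$ reaches the unit circle.
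The algorithmic threshold is the boundary of detectability at that estimate.
We adopt the same assumption and the same criterion, and we do not claim to derive them from the nonlinear iteration.
What must be proved is the following description of the spectrum, which is unconditional.
Put $\omega=\max_\alpha|w_\alpha|$ and
\begin{equation}
\lb=\Big(\sum_\alpha c_\alpha w_\alpha^2\Big)^{1/2},\qquad
\mu_1=\sum_\alpha c_\alpha w_\alpha,\qquad
\mu_2=\li=\sum_\alpha c_\alpha\theta_\alpha w_\alpha .
\end{equation}
We write ``whp'' for ``with probability tending to one.''
For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability.

\runin{Theorem}
In (i) and (ii), fix $r>\max(\lb,\omega)$ with $r\ne|\mu_1|,|\mu_2|$.
\begin{enumerate}
\item[(i)] Whp the eigenvalues of $B$ of modulus above $r$, counted with multiplicity, consist of one eigenvalue $\mu_a+o(1)$ for each $a\in\{1,2\}$ with $|\mu_a|>r$.
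\item[(ii)] If $|\li|>r$, the invariant subspace for the eigenvalues tending to $\li$ contains a vector whose overlap is bounded away from zero in probability.
If $|\li|<r$, an eigenvector whose eigenvalue has modulus above $r$ has overlap $o(1)$.
\item[(iii)] If instead $\omega<r<\lb$, then whp a positive fraction of the eigenvalues have modulus above $r$.
\end{enumerate}

We first prove (i) and (ii).
Fix $\beta$ with $\max(\lb,\omega)<\beta<r$, and put $\kappa=\beta/r<1$.
The complex variable $z$ ranges over the disk $|z|\le1/r$, and all estimates are uniform on it.
The letter $C$ denotes constants independent of $N$, and $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ are the operator and Frobenius norms.

We condition on assignments with $|\sum_i\sigma_i|\le N^{2/3}$, which holds whp.
Let $\Phi$ be the $N\times2$ matrix with columns $\phi_1=\mathbf 1/\sqrt N$ and $\phi_2=\sigma/\sqrt N$, so that $\Phi^\top\Phi=I+o(1)$.
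We split the weights as
\begin{equation}
W=Q+X,\qquad Q=\Phi M\Phi^\top,\qquad M=\mathrm{diag}(\mu_1,\mu_2).
\end{equation}
The variables $X_{ij}$ with $i<j$ are independent and centered.
For large $N$ and $i\neq j$,
\begin{equation}
|Q_{ij}|,\,|Q_{ii}|\le\frac CN,\qquad \E X_{ij}^2\le\E W_{ij}^2\le\frac CN,\qquad \sum_l\E W_{il}^2\le\beta^2 .
\label{basic}
\end{equation}

We pass from edges to vertices by the weighted Ihara--Bass formula \cite{WF}, whose derivation is short.
With $(Ty)_{ij}=y_j$ and $(Ru)_{ij}=W_{ij}u_{ji}$, we have $B=TS-R$.
Since $\|zR\|\le\omega/r<1$, we can define $U=(I+zR)^{-1}T$ and the $N\times N$ matrix $H=I-zSU$.
Then $I-zB=(I+zR)(I-zUS)$, and hence
\begin{equation}
(I-zB)U=TH,\qquad \det(I-zB)=\det H\prod_{i<j}(1-z^2W_{ij}^2).
\label{ihara}
\end{equation}
It therefore suffices to understand where $H$ is invertible.

\runin{The path expansion}
Take any $y\in\mathbb C^N$, and put $u=Uy$ and $b=Hy$.
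Extend $u$ to non-edges by $u_{ij}=y_j$.
Then, for all $i\ne j$,
\begin{equation}
y_j=b_j+z\sum_lW_{jl}u_{jl},\qquad
u_{ij}=y_j-zW_{ij}u_{ji}=b_j+z\sum_{l\ne i}W_{jl}u_{jl}.
\label{recursion}
\end{equation}
A \emph{path} of length $k\ge0$ is a sequence $\gamma=(v_0,\dots,v_k)$ of distinct vertices, which need not be adjacent in the network.
We write $X_\gamma=X_{v_0v_1}\cdots X_{v_{k-1}v_k}$, $u_\gamma=u_{v_{k-1}v_k}$, and $\gamma^\circ=\{v_0,\dots,v_{k-2}\}$.
For $k=0$, we set $X_\gamma=1$ and $u_\gamma=y_{v_0}$.
Let $j=v_k$, expand $u_\gamma$ by Eq.~(\ref{recursion}), and for $l\notin\gamma$ substitute
$W_{jl}u_{jl}=X_{jl}u_{jl}+Q_{jl}(y_l-zW_{jl}u_{lj})$.
This gives
\begin{equation}
u_\gamma-z\sum_{l\notin\gamma}X_{jl}u_{jl}
=(b+zQy)_j+z\sum_{l\in\gamma^\circ}W_{jl}u_{jl}
-z\sum_{l\in\gamma}Q_{jl}y_l-z^2\sum_{l\notin\gamma}Q_{jl}W_{jl}u_{lj}.
\label{onestep}
\end{equation}
Now multiply by $z^kX_\gamma$ and sum over the finitely many paths that start at $i$.
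The left side telescopes to $y_i$, because each path of positive length extends exactly one path by one step.
Thus
\begin{equation}
y=G(b+zQy)+Z_1u+Z_2y+Z_3u,\qquad G_{ij}=\sum_{\gamma:\,i\to j}z^{k}X_\gamma ,
\label{expansion}
\end{equation}
where the matrices $Z_1,Z_2,Z_3$ collect the last three sums of Eq.~(\ref{onestep}), in that order.
For example,
\begin{equation}
(Z_1)_{i,jl}=W_{jl}\sum_{\gamma:\,i\to j,\ l\in\gamma^\circ}z^{k+1}X_\gamma .
\end{equation}
The columns of $Z_1$ and $Z_3$ vanish on non-edges, so only the original vector $u=Uy$ appears in Eq.~(\ref{expansion}).

\runin{Second moments}
Distinct paths from $i$ use distinct sets of pairs, so their products $X_\gamma$ are orthogonal random variables.
By Eq.~(\ref{basic}), the paths of length $k$ from $i$ satisfy $\sum_\gamma\E X_\gamma^2\le\beta^{2k}$.
Let a superscript $(k)$ denote the contribution of the paths of length $k$, with the power of $z$ removed.
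Then
\begin{align}
\E\|G^{(k)}\phi_a\|^2&\le\beta^{2k}, &
\E(\phi_a^\top G^{(k)}\phi_{a'})^2&\le2\beta^{2k}/N\quad(k\ge1),\notag\\
\E\|Z_1^{(k)}\|_{\mathrm F}^2&\le Ck\beta^{2k}, &
\E\|Z_2^{(k)}\|_{\mathrm F}^2+\E\|Z_3^{(k)}\|_{\mathrm F}^2&\le C(k+1)\beta^{2k}/N .
\label{moments}
\end{align}
The first line uses that the entries of $\Phi$ are $\pm N^{-1/2}$, and the factor $2$ accounts for a path and its reversal.
For the second line, there are $N$ starting points.
A given path occurs in at most $k$ entries of $Z_1$, $k+1$ entries of $Z_2$, and $N$ entries of $Z_3$.
Its coefficients there have mean square at most $C/N$, $C/N^2$, and $C/N^3$, respectively.
The factor $W_{jl}$ in an entry is independent of the paths summed in that entry, because none of them uses the pair $\{j,l\}$.

We sum the square roots of these bounds against $r^{-k}$ and apply Markov's inequality.
Since $\kappa<1$ and $G^{(0)}=I$, we obtain
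\begin{equation}
\|G\Phi\|,\ \|Z_1\|=O(1),\qquad \Phi^\top G\Phi=I+o(1),\qquad \|Z_2\|,\ \|Z_3\|=O(N^{-1/2}).
\label{sizes}
\end{equation}

\runin{Short cycles}
The only error that is not yet small is $Z_1$, and short cycles are the cause.
Put $K=\lceil(\log N)^{1/3}\rceil$ and $J=K^2$.
Let $\Pi$ be the coordinate projection onto the directed edges that lie on a cycle of length at most $K$ in the network.
We claim that
\begin{equation}
\|Z_1(I-\Pi)\|=O(K\kappa^K),\qquad
\|\Pi(zB)^J\|=O(C^K\kappa^J),\qquad
\Big\|\Pi\sum_{s<J}(zB)^sT\Phi\Big\|=o(1).
\label{cycles}
\end{equation}
We use that every pair is an edge with probability at most $2c/N$, that whp all degrees are at most $\log N$, and that $(C\log N)^J=N^{o(1)}$.

For the first bound, the lengths $k\ge K$ contribute $O(K\kappa^K)$ by Eq.~(\ref{moments}).
Let $k<K$, and let $jl$ be an edge on no cycle of length at most $K$.
Every path in column $jl$ of $Z_1^{(k)}$ must then use a non-edge between $l$ and $j$, on which $|X|\le C/N$.
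Fix the positions of $l$ and of this non-edge along the path.
What remains is two walks from $l$ and one from $j$, and the absolute row sums of $X$ are at most $2\log N$.
The column therefore has $\ell^1$ norm at most $Ck^2(2\log N)^k/N$.
There are at most $N\log N$ columns, so the lengths $k<K$ contribute only $N^{-1/2+o(1)}$.

For the second bound, let $\Omega$ be the event that no connected subgraph on at most $3J$ vertices has more edges than vertices.
A minimal such subgraph is a path with two additional edges, so $\Omega$ fails with probability at most $\sum_{m\le3J}m^4N^m(2c/N)^{m+1}\to0$.
Consider the non-backtracking walks that continue a given directed edge of a short cycle for $J$ steps.
On $\Omega$, the union of the cycle with any two of these walks contains no other cycle.
Hence each walk follows the cycle for some $s\le J$ steps and then leaves it along a path, and different walks end on different edges.
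By Eq.~(\ref{basic}),
\begin{equation}
\E\big[\mathbf 1_\Omega\|\Pi B^J\|_{\mathrm F}^2\big]\le\sum_{m\le K}(2c)^m\sum_{s=0}^J\omega^{2s}\beta^{2(J-s)}\le C^K\beta^{2J}.
\end{equation}

For the third bound, $\Pi$ has expected rank at most $C^K$.
By the degree bound, every entry of $\sum_{s<J}(zB)^sT\Phi$ has modulus at most $N^{-1/2+o(1)}$.
This proves Eq.~(\ref{cycles}).

\runin{The isolated eigenvalues}
Iterating $u=Tb+zBu$ gives $u=\sum_{s<J}(zB)^sTb+(zB)^Ju$.
We insert this into the part $Z_1\Pi u$ of Eq.~(\ref{expansion}).
Because $y$ was arbitrary, the result is the matrix identity $\tilde GH=I-Z-zGQ$, where
\begin{equation}
\tilde G=G+Z_1\Pi\sum_{s<J}(zB)^sT,\qquad
Z=Z_2+\big[Z_3+Z_1(I-\Pi)+Z_1\Pi(zB)^J\big]U .
\end{equation}
The degree bound gives $\|U\|\le C\sqrt{\log N}\le CK^{3/2}$.
Equations (\ref{sizes}) and (\ref{cycles}) thus yield $\|Z\|=o(1)$ and $\|\tilde G\Phi-G\Phi\|=o(1)$.
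With $V=(I-Z)^{-1}G\Phi$, we arrive at
\begin{equation}
(I-Z)^{-1}\tilde G\,H=I-zVM\Phi^\top,\qquad \|V\|=O(1),\qquad \Phi^\top V=I+o(1).
\label{key}
\end{equation}
Whp all the factors are analytic on the disk.
The determinant of the right side is the $2\times2$ determinant
\begin{equation}
\det(I-zM\Phi^\top V)=(1-z\mu_1)(1-z\mu_2)+o(1),
\end{equation}
and $\det H$ divides it.
By Rouch\'e's theorem and Eq.~(\ref{ihara}), the number of eigenvalues of $B$ of modulus above $r$ is at most the number of indices $a$ with $|\mu_a|>r$.

To see that these eigenvalues are present, let $\mu\in\{\mu_1,\mu_2\}$ satisfy $|\mu|>r$, and let $\lambda=1/z$ run over an arbitrarily small fixed circle around $\mu$.
There the matrix $I-zVM\Phi^\top$ has the inverse $I+zV(I-zM\Phi^\top V)^{-1}M\Phi^\top$, of norm $O(1)$.
Equation (\ref{key}) then shows that $H$ is invertible and that
\begin{equation}
H^{-1}\Phi=V(I-M/\lambda)^{-1}+o(1).
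\end{equation}
On the other hand, Eq.~(\ref{ihara}) gives $H^{-1}=I+zSUH^{-1}=I+S(\lambda-B)^{-1}T$.
Integrating over the circle, we find that the spectral projector $\mathcal P$ of $B$ for the enclosed eigenvalues satisfies
\begin{equation}
S\mathcal PT\Phi=\mu VI_\mu+o(1),\qquad I_\mu=\mathrm{diag}(\mathbf 1_{\mu_1=\mu},\mathbf 1_{\mu_2=\mu}).
\label{projector}
\end{equation}
Multiplying by $\Phi^\top$ shows that $\operatorname{rank}\mathcal P\ge\operatorname{rank}I_\mu$ whp, which proves (i).

For $\mu=\mu_2$, Eq.~(\ref{projector}) shows that $u=\mathcal PT\phi_2$ has $\phi_2^\top Su=\mu_2+o(1)$ and $\|Su\|=O(1)$.
This is the first half of (ii).
For the second half, let $u=zBu\neq0$ and put $y=zSu$.
Then $u=Uy$, so $y\ne0$ and $Hy=0$.
Equation (\ref{key}) gives $y=zVM\Phi^\top y$, and hence $(1-z\mu_2)\phi_2^\top y=o(\|y\|)$.
When $|\mu_2|<r$, the overlap is therefore $o(1)$. \hfill$\square$

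\runin{The edge of the band}
Part (iii) serves only to show that the band is no smaller than $\lb$.
As in Ref.~\cite{McKenzie}, we evaluate a log-determinant in two ways.
Now $z\in[0,1/r]$ is real, and $H$ is real symmetric.
Explicitly, $H$ is the identity plus one block $h(t_e)$ on the endpoints of each edge $e$, with $t_e=zW_e$.
We use
\begin{equation}
h(t)=\frac1{1-t^2}\begin{pmatrix}t^2&-t\\-t&t^2\end{pmatrix},\qquad
F_\eta(z)=\frac1N\log\Big|\det(H+\mathrm i\eta)\prod_e(1-t_e^2)\Big| .
\end{equation}
Note that $F_0\le F_\eta$ and $F_\eta(0)=\log|1+\mathrm i\eta|$.
For $\eta>0$, let $\Gamma_e$ be the $2\times2$ block of $(H+\mathrm i\eta)^{-1}$ on $e$.
Then
\begin{equation}
F_\eta'(z)=\frac1N\sum_e\operatorname{Re}\big\{\operatorname{tr}[\Gamma_e\,\partial_zh(t_e)]+\partial_z\log(1-t_e^2)\big\}.
\label{derivative}
\end{equation}

We take the limit using standard facts about local convergence.
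There are $(c_\alpha/2+o(1))N$ edges of type $\alpha$.
The empirical law of their neighborhoods converges in probability to that of an edge joining two independent trees, in which each vertex has independent Poisson$(c_{\alpha'})$ numbers of child edges of each type $\alpha'$ \cite{Hofstad}.
Resolvent entries at $\eta>0$ converge along with the neighborhoods, provided that the limiting operator is essentially self-adjoint on finitely supported vectors \cite{RS,BL}.
Here the degrees within distance $k$ are almost surely $O(k)$, by the Borel--Cantelli lemma.
Thus $\|H^kf\|\le(C_fk)^k$ for finitely supported $f$, which implies essential self-adjointness by Nelson's analytic vector theorem \cite{RS}.

On the tree, let $H_\ell$ be the principal submatrix of $H$ up to depth $\ell$, and eliminate its vertices from the leaves upward.
Write the pivot at $v$, excluding the term from its parent edge, as $1/(1-q_v)$.
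The Schur complement formula gives
\begin{equation}
\frac{q_v}{1-q_v}=Y_v:=\sum_{l\text{ child of }v}\frac{a_l}{1-a_l},\qquad a_l=t_{vl}^2q_l,
\end{equation}
with $q=1$ at depth $\ell+1$.
All pivots are positive.
The recursion is monotone, so the values at the two ends of the central edge decrease with $\ell$ to independent and identically distributed limits $q,q'\in[0,1)$.
The remaining $2\times2$ matrix tends to
\begin{equation}
\Xi=\mathrm{diag}\Big(\frac1{1-q},\frac1{1-q'}\Big)+h(t)\ \succeq\ \frac12I,\qquad
(1-t^2)\det\Xi=\frac{1-t^2qq'}{(1-q)(1-q')},
\end{equation}
and it obeys the same lower bound at every $\ell$.
In particular, $H\succeq0$ on the tree.
If $f$ is a real vector on the central edge and $\nu_f$ is its spectral measure, then
\begin{equation}
\int\frac{\nu_f(dx)}x=\sup_g\,(2f^\top g-g^\top Hg)=\lim_{\ell\to\infty}f^\top H_\ell^{-1}f=f^\top\Xi^{-1}f,
\end{equation}
where $g$ ranges over finitely supported vectors.
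By dominated convergence, $\Gamma_e\to\Xi^{-1}$ boundedly as $\eta\to0$.
The summand of Eq.~(\ref{derivative}) thus becomes $\partial_z\log(1-t^2qq')$ at fixed $q,q'$, and
\begin{equation}
\lim_{\eta\to0}\lim_{N\to\infty}F_\eta'(z)=-\sum_\alpha c_\alpha\,\E\frac{zw_\alpha^2qq'}{1-z^2w_\alpha^2qq'}\le-z\lb^2(\E q)^2 .
\label{slope}
\end{equation}

This is strictly negative when $\Lambda=z^2\lb^2>1$.
Indeed, let $Y_v^{\setminus l}$ be the sum $Y_v$ without the term $l$.
Then
\begin{equation}
q_v=\sum_l\frac{a_l}{1+(1-a_l)Y_v^{\setminus l}}\ge\sum_l\frac{a_l}{1+Y_v^{\setminus l}} .
\end{equation}
Seen from one point of a Poisson process, the other points form an independent copy of the process, so $\E q_v\ge\Lambda\,\E q_l\,(1-\E q_v)$.
Induction from the boundary gives $\E q\ge1-1/\Lambda$.
Fix a closed interval $\mathcal I\subset(1/\lb,1/r)$ of positive length.
Integrating Eq.~(\ref{slope}) by bounded convergence and using $F_0\le F_\eta$, we find $\delta>0$ such that $\int_{\mathcal I}F_0\,dz\le-\delta$ whp.

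By Eq.~(\ref{ihara}), this integral equals $N^{-1}\sum_\lambda\psi(\lambda)$.
The sum runs over the $(c+o(1))N$ eigenvalues of $B$, and $\psi(\lambda)=\int_{\mathcal I}\log|1-z\lambda|\,dz$ is continuous.
Truncating the series of the logarithm gives a polynomial $\chi$ with $\chi(0)=0$ and $|\psi-\operatorname{Re}\chi|\le\delta/(2c)$ on $|\lambda|\le r$.
Moreover, $\operatorname{tr}\chi(B)=O(1)$, because a closed non-backtracking walk spans at least as many edges as vertices.
The eigenvalues of modulus above $r$ must therefore contribute at most $-(\delta/2-o(1))N$ to $\sum_\lambda(\psi-\operatorname{Re}\chi)(\lambda)$.
By (i), they lie whp in a fixed disk, so each contributes a bounded amount.
This proves (iii). \hfill$\square$

\medskip
We can now read off the threshold.
Let $m$ and $m'$ be the magnetizations of the two BP messages on an edge, and put $\xi=mm'$.
In our variables, the M-step of Ref.~\cite{Kawamoto} is $w_\alpha\mapsto\langle(w_\alpha+\xi)/(1+w_\alpha\xi)\rangle$, where the average is over the edges of type $\alpha$.
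We take the randomness of the messages in the transient regime to mean that $\xi$ has a symmetric law independent of $\alpha$, as it does for the uniformly random initial messages.
Averaging over the sign of $\xi$ then gives
\begin{equation}
w_\alpha\mapsto w_\alpha\left\langle\frac{1-\xi^2}{1-w_\alpha^2\xi^2}\right\rangle .
\end{equation}
The factor lies between $0$ and $1$ and depends only on $|w_\alpha|$.
Estimates of equal modulus therefore keep their signs and shrink at equal rates, a fact that Ref.~\cite{Kawamoto} takes from numerical trajectories.

Let $c>1$, and start near a corner, at $w_\alpha=s_\alpha\omega$ with $s_\alpha=\pm1$ and $1/\sqrt c<\omega<1$.
Along this diagonal, $\lb=\sqrt c\,\omega>\omega$, so (i) and (iii) show that the band radius is exactly $\lb$.
It equals $1$ at $w_\alpha=s_\alpha/\sqrt c$.
By (i) and (ii), the structure is detectable there if and only if
\begin{equation}
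|\li|=\frac1{2\sqrt c}\Big|\sum_\alpha s_\alpha\Delta c_\alpha\Big|>1 .
\label{signed}
\end{equation}
For the corner whose signs agree with the planted ones, as in Ref.~\cite{Kawamoto}, the boundary is Eq.~(\ref{threshold}).
No other corner does better.
If a different initial estimate stops at another point $w$ with $\lb=1$, the theorem gives the boundary $|\sum_\alpha c_\alpha w_\alpha\theta_\alpha|=1$.
These are the two planes tangent to the known-parameter ellipsoid at $\theta=\pm w$.
For $c\le1$ we always have $\lb,|\li|\le1$, so nothing is detectable, again in agreement with Eq.~(\ref{threshold}).

Finally, suppose that $p\ge2$ and $c_1>1$, and keep only the edges of type $1$.
Equation (\ref{signed}) for a single type shows that the reduced network is detectable exactly when $|\Delta c_1|>2\sqrt{c_1}$.
Hence, in the region
\begin{equation}
|\Delta c_1|>2\sqrt{c_1},\qquad \sum_\alpha|\Delta c_\alpha|<2\sqrt c ,
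\end{equation}
the reduced network is detectable, while the full network is undetectable from every corner.
The region is open, and it is nonempty because we may take $\Delta c_1$ slightly above $2\sqrt{c_1}$ and the other $\Delta c_\alpha$ small.
For $c_1=3$ and $(x_1,x_2)=(0.85,0.45)$, it is entered at $c_2=29-10\sqrt7\approx2.54$.
This agrees with the transition between $c_2=2$ and $c_2=3$ observed in Ref.~\cite{Kawamoto}.
With known parameters there is no such region, since adding a type cannot decrease $\sum_\alpha c_\alpha\theta_\alpha^2$.

The spectral formulas behind the algorithmic infeasibility thus have a direct proof, in which the upper bound on the band and the isolated eigenvalues both come from the single identity in Eq.~(\ref{expansion}).
Whether the nonlinear EM iteration stays in its transient regime long enough was left open in Ref.~\cite{Kawamoto}, and we have not addressed that question.

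\end{document}
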